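# Optimal Read-Out of a Quasi-Hebbian Matrix: the Order of the Critical Weight for Regularly Decreasing Weights

Claude

*Autonomous unpublished manuscript*

### Abstract

In the weighted Hopfield model, random binary patterns are added to the connection matrix with weights $r_1\ge r_2\ge\dots$, and the memory consists of the patterns above a critical weight. We ask how low this weight can be made if the same matrix is processed in the best possible way. For every fixed infinite square-summable sequence of positive weights with $r_{2\mu}/r_\mu$ bounded away from zero, we find the answer up to constant factors. For $N$ neurons it is $r_*=(N^{-1}\ln N\sum_{\mu>N}r_\mu^2)^{1/2}$. One matrix inversion gives a Hopfield network in which, with high probability, all patterns of weight at least $Cr_*$ are exact fixed points with basins of linear radius. Conversely, no network without self-coupling can keep all patterns down to a weight $o(r_*)$ fixed, even if its neurons are arbitrary functions of the exact matrix. For harmonic weights the optimal error-free memory is therefore of order $N/\sqrt{\ln N}$, whereas the known estimate for the original network is of order $\sqrt{N/\ln N}$.

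## Introduction

In the Hopfield model [1] binary patterns are stored in the sum of their outer products. With $N$ neurons, up to about $N/(4\ln N)$ random patterns are all exact fixed points [2], and a heavily overloaded network loses its whole memory. Karandashev, Kryzhanovsky and Litinskii [3] avoid this collapse by giving each pattern a weight, interpreted as its frequency at the input. Their quasi-Hebbian matrix is

$$J_{ij}=(1-\delta_{ij})\sum_{\mu}r_\mu x_i^\mu x_j^\mu,\qquad x_i^\mu=\pm1,\qquad r_1\ge r_2\ge\dots\ge0. \tag{1}$$

It can be learned online, and it may contain infinitely many patterns. According to their analysis, the network recognizes the patterns whose weights exceed a critical value $r_c$. For error-free recognition they use the signal-to-noise estimate

$$r_c=\Big(\frac{2\ln N}{N}\sum_{\mu\ge1}r_\mu^2\Big)^{1/2}. \tag{2}$$

The price of this approach can be high. For the harmonic weights $r_\mu=1/\mu$, that is, for Zipf's law, the memory found in [3] contains only about $\pi^{-1}\sqrt{3N/\ln N}$ patterns.

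There are two possible reasons for such a loss. The lighter patterns may have been erased from $J$, or they may still be there while the usual dynamics fails to reach them. To separate the two, we keep the learning rule (1) and allow the neurons to use $J$ in any way.

Our main result concerns infinite sequences of weights that drop by at most a constant factor when $\mu$ is doubled. For them, the smallest attainable critical weight is of order

$$r_*=\Big(\frac{\ln N}{N}\sum_{\mu>N}r_\mu^2\Big)^{1/2}. \tag{3}$$

The essential difference from Eq. (2) is the lower limit of the sum. Up to constant factors, the crosstalk of the $N$ heaviest patterns can be removed, and the crosstalk of the others cannot. The second statement is the harder one. The matrix is known with infinite precision and contains no external noise, so we must show that the light binary patterns themselves hide the heavier ones from every procedure.

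In Section II we state the results. In Section III we construct the network, and in Section IV we prove the lower bound. Section V treats harmonic, power-law and geometric weights.

Let us indicate what is borrowed. Our network uses a regularized inverse of the kind known from the pseudo-inverse and "dreaming" rules [4]–[6]. Tse and Hanly [7] showed that in linear multiuser detection an arbitrarily strong interferer costs at most one dimension, and Section III exploits the same effect. Worst-case error correction in Hebbian networks goes back to Komlós and Paturi [8].

The closest recent work we know is that of Kim et al. [9]. They store Gaussian key–value pairs with frequencies $\mu^{-a}$, $a>1$, and decode by the largest score. They prove that a spectral transformation raises the number of recovered pairs from $N^{1/(2a)}$ to $N^{1+1/(2a)}$, up to logarithmic factors, and argue heuristically that this is optimal. Our model is different. The new contribution here is a lower bound for all read-outs, together with a construction that matches it including the logarithm. The lower bound uses the comparison of information with Hellinger distance, as in [10], and a dimension count modeled on Nayak's bound for quantum codes [11].

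## II. Read-Outs and the Main Result

**1. Read-outs.** The patterns $x^\mu$ are independent and uniform in $\{\pm1\}^N$. The weights are deterministic and square-summable, so the series (1) converges almost surely. We put

$$\sigma_\ell^2=\sum_{\mu>\ell}r_\mu^2 .$$

A *read-out* is a family of measurable functions $F_i(J,s_{-i})\in\{\pm1\}$, $i=1,\dots,N$, where $s_{-i}$ is the state of all neurons except the $i$-th. The functions may depend on the weights. A pattern $x$ is a *fixed point* if $F_i(J,x_{-i})=x_i$ for all $i$.

Every Hopfield network whose matrix $W$ is computed from $J$ and has zero diagonal is a read-out, with $F_i=\operatorname{sgn}(Ws)_i$. The definition also covers any device that uses only $J$ and returns a pattern from every cue with at most one error. Indeed, let $F_i$ be the $i$-th output bit on the cue with $s_i=1$. Then every pattern returned in this way is a fixed point.

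As in [3], the memory is an initial segment of the sequence of patterns. We ask for which $k$ all of $x^1,\dots,x^k$ can be fixed points.

**2. Regular weights.** We call the weights *regular* if they form an infinite, positive, nonincreasing, square-summable sequence that does not depend on $N$, and if for some $\beta\in(0,1)$

$$r_{2\mu}\ge\beta r_\mu\quad\text{for all }\mu. \tag{4}$$

All the sequences $\mu^{-a}$ with $a>1/2$ are regular. Keeping only the even terms of $\sigma_{2\ell}^2$, or only the first $\ell$ terms of $\sigma_\ell^2$, we obtain

$$\sigma_{2\ell}\ge\beta\sigma_\ell,\qquad \sigma_\ell^2\ge\beta^2\ell\, r_\ell^2 . \tag{5}$$

**3. Statements.** The construction does not require regularity.

**Theorem 1.** *There are absolute constants $t,C_1,\rho>0$ with the following property. Take any nonnegative, nonincreasing, square-summable weights, possibly depending on $N$, for which $\tau=\sigma_{\lfloor N/4\rfloor}/\sqrt N$ is positive. Define*

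$$W_{ij}=-(1-\delta_{ij})\big[(J+dI)^{-1}\big]_{ij},\qquad d=\sum_{\mu\le N/2}r_\mu+tN\tau . \tag{6}$$

*With probability $1-O(1/N)$ the inverse exists, and the following holds for all patterns with $r_k\ge C_1\tau\sqrt{\ln N}$. The pattern is a fixed point of the network $W$, and from every state within Hamming distance $\rho N$ of it, one parallel update at least halves the distance.*

The lower bound is expressed through the ratio

$$\kappa_k=Nr_k^2/\sigma_N^2 .$$

**Theorem 2.** *Let the weights be regular and let $\eta>0$. There are $c_2,C_2>0$, depending only on the weights and on $\eta$, such that the following holds for all large $N$. Suppose that $k\le N$ and $\kappa_k\le c_2\ln N$. Then for every read-out and every neuron $i$, with probability at least $1-\eta$,*

$$\#\{\mu\le k:\ F_i(J,x^\mu_{-i})\ne x_i^\mu\}\ \ge\ k\,e^{-C_2(1+\kappa_k)} . \tag{7}$$

**Corollary.** *Let the weights be regular, let $r_*$ be given by Eq. (3), and let $k=k(N)$.*

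*(a) If $r_k\ge Cr_*$, where $C=C_1\beta^{-3}$, then with probability tending to 1 all of $x^1,\dots,x^k$ are fixed points of the network (6), with basins of radius $\rho N$.*

*(b) If $r_k/r_*\to0$, then for any read-outs the probability that all of $x^1,\dots,x^k$ are fixed points tends to 0.*

*Proof.* By (5) we have $\sigma_{\lfloor N/4\rfloor}\le\beta^{-3}\sigma_N$, so (a) follows from Theorem 1.

In (b) we have $\kappa_k=o(\ln N)$, and $\kappa_N\le\beta^{-2}$ by (5). Hence Theorem 2 applies to $\min(k,N)$ for every $\eta$. The right-hand side of (7) is positive, so at least one pattern is not fixed. ∎

## III. The Inverse Network

In this Section we prove Theorem 1. All constants are absolute, and $N$ is large. Besides the inequalities of Hoeffding and Bernstein, we use three standard facts.

- A random sign matrix with $n$ rows and at most $2n/3$ columns has smallest singular value at least $c\sqrt n$, with probability at least $1-e^{-cn}$ [12].
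- If $g$ has independent, centered, uniformly subgaussian coordinates of variance 1, then $\mathbb P(|g^TKg-\operatorname{tr}K|>u)\le2\exp[-c\min(u^2/\|K\|_F^2,\,u/\|K\|)]$. This is the Hanson–Wright inequality [13].
- The unit sphere of $\mathbb R^n$ contains a net of at most $9^n$ points $u$ such that $\|M\|\le2\max_u|u^TMu|$ for every symmetric $M$ [13].

**1. Heavy and light patterns.** Rescale the weights so that $\tau=1$. By monotonicity $r_\mu\le3$ for $\mu>N/2$, and the squares of these weights sum to at most $N$. Put $v_\mu=x^\mu/\sqrt N$ and

$$P=\sum_{\mu\le N/2}r_\mu v_\mu v_\mu^T,\qquad Y=\sum_{\mu>N/2}r_\mu\Big(v_\mu v_\mu^T-\frac IN\Big).$$

Then $(J+dI)/N=P+Y+tI$. For a unit vector $u$,

$$u^TYu=\frac1N\sum_{\mu>N/2}r_\mu\big((u\cdot x^\mu)^2-1\big).$$

Bernstein's inequality for subexponential variables, applied to the partial sums, gives $\mathbb P(|u^TYu|>a)\le2e^{-cN\min(a,a^2)}$. Using the net, we find a constant $C_0$ such that

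$$\|Y\|\le C_0 \tag{8}$$

except with exponentially small probability.

Write $P=VRV^T$. Here the columns of $V$ are the vectors $v_\mu$ with $\mu\le N/2$ and $r_\mu>0$, and $R$ is the diagonal matrix of their weights. Let $Q=(I+P/t)^{-1}$. However unequal the weights are, the small principal blocks of $Q$ are almost scalar.

**Lemma 1.** *There are $c_0,q_0>0$ such that for every $\varepsilon\in(0,1)$ there is $\rho>0$ with the following property. For any $t>0$ and any $R$, except with exponentially small probability, the smallest singular value of $V$ is at least $c_0$, and every nonempty set $E$ of at most $2\rho N$ neurons satisfies*

$$\|Q_{EE}-q_EI\|\le\varepsilon\quad\text{for some }q_E\ge q_0 .$$

*Proof.* Let $|E|\le N/4$, and let $V_E$ and $V_{E^c}$ consist of the corresponding rows of $V$. The Schur complement formula and the Woodbury identity give

$$(Q_{EE})^{-1}=I+V_EK_EV_E^T,\qquad K_E=\big(tR^{-1}+V_{E^c}^TV_{E^c}\big)^{-1}.$$

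With probability at least $1-e^{-cN}$, the smallest singular value of $V_{E^c}$ is at least $c_0$. The same is then true of $V$, and $\|K_E\|\le c_0^{-2}$.

Condition on such a $V_{E^c}$. For a unit vector $u\in\mathbb R^E$, the Hanson–Wright inequality applies to $g=\sqrt N\,V_E^Tu$. Together with the net, it gives

$$\big\|V_EK_EV_E^T-N^{-1}(\operatorname{tr}K_E)I\big\|\le\varepsilon$$

except with probability $2\cdot9^{|E|}e^{-c\varepsilon^2N}$. If $\rho$ is small enough, the total failure probability over all $|E|\le2\rho N$ is still exponentially small.

For two matrices that are both at least $I$, inversion does not increase the norm of their difference. So we may take $q_E=(1+\operatorname{tr}K_E/N)^{-1}$ and $q_0=(1+c_0^{-2})^{-1}$. ∎

Now fix $\varepsilon=q_0/32$ and $t=C_0(1+1/\varepsilon)$, and put

$$G=t(P+Y+tI)^{-1}.$$

Under (8) this matrix exists, and $\|G-Q\|\le C_0/(t-C_0)=\varepsilon$. After multiplication by a positive number, $W$ is the off-diagonal part of $-G$. Therefore Lemma 1 gives

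$$G_{ii}\ge q_0-2\varepsilon\ \text{ for all } i,\qquad \|W_{EE}\|\le4\varepsilon\ \text{ for } |E|\le2\rho N. \tag{9}$$

**2. Fixed points.** Let $k\le N/2$ and $r_k>0$, and write $x=x^k$, $v=v_k$. The matrix $A=P+Y+tI-r_kvv^T$ is independent of $x$. Under (8) it is positive definite, and $\|tA^{-1}\|\le2$. By the Sherman–Morrison formula,

$$Gx=\frac{tA^{-1}x}{1+r_k\,v^TA^{-1}v}. \tag{10}$$

To bound the denominator, let $w$ be the projection of $v$ on the orthogonal complement of the other columns of $V$. Then $\|w\|\ge c_0$ and $w^TAw\le2t\|w\|^2$. The Cauchy–Schwarz inequality gives

$$\|w\|^4=(v\cdot w)^2\le(v^TA^{-1}v)(w^TAw),$$

so that $v^TA^{-1}v\ge c_0^2/(2t)$.

For the numerator we condition on the other patterns, which determine whether (8) holds. When it does, Hoeffding's inequality gives

$$\mathbb P\big(|(tA^{-1}x)_i|>a\big)\le2e^{-a^2/8}. \tag{11}$$

Take $a=5\sqrt{\ln N}$ and sum over $i$ and $k$. Except with probability $O(1/N)$, all the patterns under consideration satisfy

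$$\|Gx^k\|_\infty\le\frac{10\,t\sqrt{\ln N}}{c_0^2\,r_k}.$$

Choose $C_1=10t/(c_0^2\varepsilon)$. A pattern with $r_k\ge C_1\sqrt{\ln N}$ necessarily has $k\le N/2$, and for all $i$ it satisfies

$$x_i(Wx)_i=G_{ii}-x_i(Gx)_i\ge q_0-3\varepsilon\ge q_0/2 . \tag{12}$$

Thus it is a fixed point.

**3. Basins of attraction.** Let the state differ from such a pattern $x$ on a set $U$ with $1\le|U|\le\rho N$. The state is then $x-2x_U$, where $x_U$ equals $x$ on $U$ and zero elsewhere.

Suppose that more than $|U|/2$ neurons have a field that is zero or of the wrong sign. Choose a set $U'$ of such neurons with $|U|/2<|U'|\le|U|$. By (12) we have $2|(Wx_U)_i|\ge q_0/2$ on $U'$. Applying (9) to $E=U\cup U'$, we obtain

$$\frac{q_0}{2}\sqrt{|U|/2}\le8\varepsilon\sqrt{|U|}=\frac{q_0}{4}\sqrt{|U|},$$

which is false. Theorem 1 is proved. ∎

**Note.** For regular weights, Eqs. (9)–(11) also show that a given bit of a pattern $k\le N/2$ is unstable with probability at most $2e^{-c\kappa_k}+e^{-cN}$, where $c$ depends on $\beta$. So the exponent in (7) has the right order also when a small fraction of wrong bits is tolerated.

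## IV. Arbitrary Read-Out

In this Section we prove Theorem 2. The weights are regular, and the constants may depend on them.

By symmetry we take $i=N$. Put $n=N-1$ and write $x^\mu=(z^\mu,b_\mu)$, where $z^\mu\in\{\pm1\}^n$ and $b_\mu=\pm1$. We reveal the whole sequence $Z=(z^\mu)$ to the read-out. The only further information in $J$ is then its last row, $\sum_\mu r_\mu b_\mu z^\mu$. The tails of this row are denoted by

$$\xi_\ell=\sum_{\mu>\ell}r_\mu b_\mu z^\mu\in\mathbb R^n .$$

We first estimate the entropy of the tails. From it we deduce that the square root of the density of $\xi_N$ consists mostly of low frequencies. Finally, we show that the translates of such a function cannot be reliably distinguished.

**1. Entropy of the tail.** Let $h$ denote differential entropy, with natural logarithms.

**Lemma 2.** *For $\ell\ge N$, the conditional law of $\xi_\ell$ given $Z$ almost surely has a density, and*

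$$|h(\xi_\ell\mid Z)-n\ln\sigma_\ell|\le CN .$$

*Proof.* The conditional characteristic function is $\chi(\omega)=\prod_{\mu>\ell}\cos(r_\mu\,\omega\cdot z^\mu)$. Introduce

$$\varphi_\omega(r)=\prod_{j=1}^n\cos(2r\omega_j)=\mathbb E_z\cos(2r\,\omega\cdot z),$$

where $z$ is uniform in $\{\pm1\}^n$. Let the random set $D$ contain each $\mu>\ell$ independently with probability $1/2$. Then

$$\mathbb E\chi(\omega)^2=\prod_{\mu>\ell}\frac{1+\varphi_\omega(r_\mu)}2=\mathbb E_D\prod_{\mu\in D}\varphi_\omega(r_\mu).$$

The last product factorizes over the coordinates of $\omega$. Hence

$$\mathbb E\int\chi^2\,d\omega\le\mathbb E_DT_D^{\,n},\qquad T_D=\int_{\mathbb R}\prod_{\mu\in D}|\cos2r_\mu s|\,ds . \tag{13}$$

Put $\ell_j=2^j\ell$. Let $j_D\ge0$ be the least index such that $D$ contains at least a quarter of every block $(\ell_j,\ell_{j+1}]$ with $j\ge j_D$. By Hoeffding's inequality, $j_D$ is almost surely finite and

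$$\mathbb P(j_D=j)\le e^{-\ell_{j-1}/8}\quad\text{for } j\ge1.$$

Within one block the weights differ by at most the factor $\beta$. So for $j\ge j_D$,

$$\sum_{\mu\in D,\ \mu>\ell_j}r_\mu^2\ge\beta^2\sigma_{\ell_j}^2/4 .$$

Since $|\cos a|\le e^{-a^2/2}$ for $|a|\le1$, the integrand of $T_D$ is at most $\exp(-\beta^2\sigma_{\ell_j}^2s^2/2)$ whenever $|s|\le s_j=1/(2r_{\ell_j})$.

We use this bound with $j=j_D$ on $|s|\le s_{j_D}$, and with each $j>j_D$ on $s_{j-1}<|s|\le s_j$. By (5) we have $\sigma_{\ell_j}^2s_{j-1}^2\ge c\ell_j$ and $\sigma_{\ell_j}\ge\beta^j\sigma_\ell$. Therefore

$$T_D\le\frac{C}{\sigma_{\ell_{j_D}}}+\sum_{j>j_D}\frac{Ce^{-c\ell_j}}{\sigma_{\ell_j}}\le\frac{C\beta^{-j_D}}{\sigma_\ell}.$$

Because $\ell\ge n$,

$$\mathbb E\beta^{-nj_D}\le1+\sum_{j\ge1}\big(\beta^{-j}e^{-2^{j-4}}\big)^n\le C^n .$$

Thus (13) is at most $(C/\sigma_\ell)^n$. By Plancherel's theorem a density $p$ exists, and $\mathbb E\int p^2\le(C/\sigma_\ell)^n$. Jensen's inequality gives $h(\xi_\ell\mid Z)\ge-\ln\mathbb E\int p^2$, which is the lower bound.

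Given $Z$, every coordinate of $\xi_\ell$ has variance $\sigma_\ell^2$. So the entropy is at most $\frac n2\ln(2\pi e\sigma_\ell^2)$. ∎

**2. Frequencies of the tail.** Let $\psi$ be the square root of the conditional density of $\xi_N$ given $Z$, and let $\hat\psi$ be its unitary Fourier transform. Then $|\hat\psi|^2$ is a probability density. From now on $\omega$ denotes a random vector with this conditional density. Both $\psi$ and $\omega$ are independent of $z^1,\dots,z^N$.

**Lemma 3.** *For every $\eta>0$ there is $\Lambda$, independent of $N$, such that*

$$\mathbb P\big(\|\omega\|^2>\Lambda N/\sigma_N^2\big)\le\eta/4 .$$

*Proof.* Let $\mu>N$, and let $(z',b')$ be a fresh independent pattern. In terms of mutual information,

$$h(\xi_{\mu-1}\mid Z)-h(\xi_\mu\mid Z)=I(b';\,r_\mu b'z'+\xi_\mu\mid Z,z')\ge I(b';\,r_\mu b'z'+\xi_N\mid Z,z').$$

The inequality holds because, given $Z$, the vector $\xi_N-\xi_\mu$ is additional independent noise.

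The binary entropy satisfies [14]

$$H(q)\le2\ln2\,\sqrt{q(1-q)} . \tag{14}$$

Apply this to the posterior law of $b'$ in the last channel. Its average entropy is at most

$$\ln2\;\mathbb E\int\psi(y-r_\mu z')\,\psi(y+r_\mu z')\,dy=\ln2\;\mathbb E\cos(2r_\mu\,\omega\cdot z')=\ln2\;\mathbb E\varphi_\omega(r_\mu).$$

So the entropy difference above is at least $\ln2\cdot\mathbb E[1-\varphi_\omega(r_\mu)]$. These differences telescope, and Lemma 2 gives, for $N\le\ell<\ell'$,

$$\sum_{\ell<\mu\le\ell'}\mathbb E\big[1-\varphi_\omega(r_\mu)\big]\le CN\Big(1+\ln\frac{\sigma_\ell}{\sigma_{\ell'}}\Big). \tag{15}$$

The quantity $1-\varphi_\omega(r)$ is always nonnegative. Moreover,

$$1-\varphi_\omega(r)\ge1-e^{-2r^2\|\omega\|^2}\ge r^2\|\omega\|^2\quad\text{if }2r\|\omega\|\le1 . \tag{16}$$

First we exclude very high frequencies. Let $\ell\ge N$, and consider the event $1/(2r_\ell)<\|\omega\|\le1/(2r_{2\ell})$. On this event, (4) and (16) give $1-\varphi_\omega(r_\mu)\ge\beta^4/4$ for all $\mu\in(2\ell,4\ell]$. By (15) and (5), the event has probability at most $CN/\ell$. Summing over $\ell=L,2L,4L,\dots$, we find

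$$\mathbb P\big(2r_L\|\omega\|>1\big)\le CN/L .$$

Take $L=2^jN$, with a constant $j$ so large that this is at most $\eta/8$.

Next, let $L'$ be the first of the numbers $2L,4L,\dots$ for which $\sigma_{L'}\le\sigma_L/2$. By (5) we have $\sigma_{L'}\ge\beta\sigma_L/2$. Using (15) and (16) on the interval $(L,L']$, we obtain

$$\tfrac34\,\sigma_L^2\;\mathbb E\big[\|\omega\|^2;\ 2r_L\|\omega\|\le1\big]\le CN .$$

Since $\sigma_L\ge\beta^j\sigma_N$, Markov's inequality completes the proof. ∎

**3. The decoding problem.** Let $B=\{\mu:\ k/2<\mu\le k\}$ and $K=|B|\ge k/2$. By (4), the weights in $B$ are at most $\bar r=r_k/\beta$.

We also reveal the bits $b_\mu$ with $\mu\le N$, $\mu\notin B$. They are independent of everything else, and the estimates below hold for each choice of their values. Put

$$b=(b_\mu)_{\mu\in B},\qquad u(b)=\sum_{\mu\in B}r_\mu b_\mu z^\mu .$$

The outputs $F_N(J,z^\mu)$, $\mu\in B$, now form a guess of $b$ that is a function of $Z$ and of $y=u(b)+\xi_N$. Define

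$$S^2=\frac{4\bar r^2\Lambda N}{\sigma_N^2}=\frac{4\Lambda\kappa_k}{\beta^2},\qquad\delta=e^{-S^2},\qquad\gamma=\frac{\delta^4}{1024}.$$

By Lemma 3, we have $2\bar r\|\omega\|\le S$ with probability at least $1-\eta/4$.

For given $Z$, let $\mathcal R_b$ be the set of those $y$ for which the guess differs from $b$ in at most $\gamma K$ places. By (14), each $y$ lies in at most

$$e^{KH(\gamma)}\le e^{K\delta^2/16} \tag{17}$$

of these sets. Put $\psi_b(y)=\psi(y-u(b))$. The probability of making at most $\gamma K$ errors is

$$p_0=\mathbb E\int_{\mathcal R_b}\psi_b(y)^2\,dy .$$

We have $\gamma K\ge ke^{-4S^2}/2048$, which has the form (7). So it remains to prove that $p_0\le\eta$.

**4. A subspace of small dimension.** The Fourier transform of $\psi_b$ is $e_\omega(b)\hat\psi(\omega)$, where $e_\omega(b)=e^{-\mathrm i\,\omega\cdot u(b)}$. We regard $e_\omega$ as a unit vector of the complex space $L^2(\{\pm1\}^B)$, taken with the uniform probability measure. We will show that it is usually close to a small subspace that does not depend on $\omega$.

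Let $\Gamma$ be the set of vectors $\omega^0\in(2\bar r)^{-1}\mathbb Z^n$ with $2\bar r\|\omega^0\|\le S$. An integer vector of squared length at most $S^2$ has $\ell^1$-norm at most $S^2$. Hence $|\Gamma|\le(2N)^{S^2}$.

For given $Z$, let $\mathcal V$ be the span of the functions

$$e_{\omega^0}(b)\prod_{\mu\in T}b_\mu,\qquad\omega^0\in\Gamma,\quad T\subset B,\quad|T|\le K\Big(\frac12-\frac\delta4\Big).$$

By Hoeffding's inequality,

$$\dim\mathcal V\le(2N)^{S^2}\,2^Ke^{-K\delta^2/8}. \tag{18}$$

Fix $\omega$ with $2\bar r\|\omega\|\le S$. Round each coordinate toward zero to a multiple of $1/(2\bar r)$. This gives $\omega=\omega^0+\omega'$ with

$$\omega^0\in\Gamma,\qquad 2\bar r\|\omega'\|_\infty\le1,\qquad 2\bar r\|\omega'\|\le S .$$

Since $\cos a\ge e^{-a^2}$ for $|a|\le1$, it follows that $\varphi_{\omega'}(r_\mu)\ge\delta$ for all $\mu\in B$.

With $\theta_\mu=r_\mu\,\omega'\cdot z^\mu$ we have

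$$e_\omega(b)=e_{\omega^0}(b)\prod_{\mu\in B}(\cos\theta_\mu-\mathrm i\,b_\mu\sin\theta_\mu).$$

For this $\omega^0$, the functions $e_{\omega^0}(b)\prod_{\mu\in T}b_\mu$ with arbitrary $T\subset B$ form an orthonormal basis. The squared modulus of the coefficient of $e_\omega$ at $T$ is

$$\prod_{\mu\in T}\sin^2\theta_\mu\prod_{\mu\in B\setminus T}\cos^2\theta_\mu .$$

Average this over $z^\mu$, $\mu\in B$. The result is the law of a random set $T$ that contains each $\mu$ independently with probability $(1-\varphi_{\omega'}(r_\mu))/2\le(1-\delta)/2$. By Hoeffding's inequality, this set has more than $K(1/2-\delta/4)$ elements with probability at most $e^{-K\delta^2/8}$.

The random vector $\omega$ is independent of these $z^\mu$. Adding the exceptional event of Lemma 3, we obtain

$$\mathbb E\operatorname{dist}(e_\omega,\mathcal V)^2\le\eta/4+e^{-K\delta^2/8}. \tag{19}$$

**5. End of the proof.** For each $y$, project the function $b\mapsto\psi_b(y)$ orthogonally on $\mathcal V$, and call the result $g_b(y)$. This projection commutes with the Fourier transform in $y$. Hence

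$$\mathbb E\int|\psi_b-g_b|^2\,dy=\mathbb E\operatorname{dist}(e_\omega,\mathcal V)^2 . \tag{20}$$

Take an orthonormal basis $f_1,f_2,\dots$ of $\mathcal V$, and put $w(b)=\sum_a|f_a(b)|^2$. The inequalities of Cauchy–Schwarz and Bessel give

$$|g_b(y)|^2\le w(b)\,\bar p(y),\qquad\bar p(y)=2^{-K}\sum_{\tilde b}\psi_{\tilde b}(y)^2 ,$$

and $\bar p$ is a probability density. The mean of $w(b)$ is $\dim\mathcal V$, so $w(b)>N\dim\mathcal V$ with probability at most $1/N$. For the remaining $b$, Eqs. (17) and (18) give

$$2^{-K}\sum_{b:\ w(b)\le N\dim\mathcal V}\ \int_{\mathcal R_b}|g_b|^2\,dy\ \le\ N(2N)^{S^2}e^{-K\delta^2/16}. \tag{21}$$

We combine (19)–(21) with the inequality $\psi_b^2\le2|g_b|^2+2|\psi_b-g_b|^2$:

$$p_0\le\frac1N+2N(2N)^{S^2}e^{-K\delta^2/16}+\frac\eta2+2e^{-K\delta^2/8}. \tag{22}$$

Finally, we check that $K\delta^2$ is large. Put $\alpha=\log_2(1/\beta)$. Condition (4) implies $r_k\ge\beta r_1k^{-\alpha}$. On the other hand, if $c_2\le1$, then $r_k^2\le\sigma_0^2\ln N/N$. Therefore $K\ge N^{1/(3\alpha)}$ for large $N$.

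Choose $c_2\le1$ so small that $\kappa_k\le c_2\ln N$ implies $2S^2\le\ln N/(6\alpha)$. Then $K\delta^2\ge N^{1/(6\alpha)}$, while $N(2N)^{S^2}=e^{O(\ln^2N)}$. So the right-hand side of (22) is $\eta/2+o(1)$, uniformly in $k$ and in the read-out. Theorem 2 is proved. ∎

## V. Particular Sequences of Weights

**1. Harmonic weights: $r_\mu=1/\mu$.** Here $\sigma_N^2\sim1/N$ and $r_*\sim\sqrt{\ln N}/N$. With high probability the network (6) keeps all of the first $cN/\sqrt{\ln N}$ patterns fixed, with basins of linear radius. If $k\sqrt{\ln N}/N\to\infty$, then with high probability any given read-out fails on one of the first $k$ patterns. In this sense the optimal size of the memory is

$$k\asymp\frac{N}{\sqrt{\ln N}} .$$

This exceeds the estimate of [3] by a factor of order $\sqrt N$. It also exceeds the error-free capacity $N/(4\ln N)$ of the standard Hopfield network, although infinitely many patterns have been written into the matrix.

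**2. Power-law weights: $r_\mu=\mu^{-a}$ with fixed $a>1/2$.** Now $r_*\asymp N^{-a}\sqrt{\ln N}$, and the optimal size of the memory is

$$k\asymp\frac{N}{(\ln N)^{1/(2a)}} .$$

Equation (2) gives the order $(N/\ln N)^{1/(2a)}$. Thus faster decay lowers the estimate for the original network, but raises the order of the optimal memory.

**3. Geometric weights: $r_\mu=q^\mu$.** These weights are not regular, so only Theorem 1 applies. Take $q=e^{-\lambda/N}$ with $\lambda=20\ln\ln N$. For large $N$ we have $\tau\le e^{-\lambda/4}$, and hence $r_\mu/\tau\ge\ln N$ for $\mu\le N/5$. So with high probability the first $\lfloor N/5\rfloor$ patterns are exact fixed points of the network (6), with basins of linear radius. For the original network and the best $q$, the calculation in [3] gives about $0.05N$ approximately recognized patterns.

Geometric weights also show that condition (4) cannot be dropped from the Corollary. If $q=1/3$, each entry $J_{ij}$ with $i\ne j$ determines all the products $x_i^\mu x_j^\mu$. Hence $J$ determines every pattern up to sign. With high probability no two of $\pm x^1,\dots,\pm x^{2N}$ are at Hamming distance one. A look-up table then makes all of them fixed points, although $r_{2N}/r_*\to0$.

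## Conclusions

For power-law weights, the small memory of the weighted Hopfield model is mostly caused by the way the matrix is read. The learning rule of [3] can be kept, and a single inversion removes the crosstalk of the heavy patterns. For all regular weights, any further processing can lower the critical weight only by a constant factor.

Two questions remain open. We have not found the sharp constant in front of $r_*$. Also, Theorem 2 shows that the memory cannot contain all patterns down to a weight $o(r_*)$, but it does not assert that each individual pattern of such weight is lost.

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich, S. S. Venkatesh, IEEE Trans. Inf. Theory **33**, 461 (1987).

[3] I. Karandashev, B. Kryzhanovsky, L. Litinskii, *Weighted Patterns as a Tool for Improving the Hopfield Model*, arXiv:1205.0908 (2012).

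[4] I. Kanter, H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[5] V. S. Dotsenko, N. D. Yarunin, E. A. Dorotheyev, J. Phys. A **24**, 2419 (1991).

[6] A. Fachechi, E. Agliari, A. Barra, Neural Networks **112**, 24 (2019).

[7] D. N. C. Tse, S. V. Hanly, IEEE Trans. Inf. Theory **45**, 641 (1999).

[8] J. Komlós, R. Paturi, Neural Networks **1**, 239 (1988).

[9] J. Kim, E. Nichani, D. Wu, A. Bietti, J. D. Lee, *Sharp Capacity Scaling of Spectral Optimizers in Learning Associative Memory*, arXiv:2603.26554 (2026).

[10] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, J. Comput. Syst. Sci. **68**, 702 (2004).

[11] A. Nayak, Proc. 40th IEEE Symposium on Foundations of Computer Science, 369 (1999).

[12] A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Adv. Math. **195**, 491 (2005).

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

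[14] J. Lin, IEEE Trans. Inf. Theory **37**, 145 (1991).
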